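\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{How Much Curvature Is Needed to Compare Task Gradients\\ at a MAML Solution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-Agnostic Meta-Learning (MAML) weighs tasks according to the curvature of their losses. Collins, Mokhtari and Shakkottai quantified this for two-layer neural networks by comparing the gradient norms of two tasks at a stationary point of the MAML objective. Their proof imports two substantial results, a lower bound on the Hessian at the ground truth and a Hessian perturbation bound, and ends with a Taylor expansion. We give a self-contained, one-page proof that uses none of these. It covers all four activations in their theorem, has explicit constants, and leaves no error term. For ReLU the radius in the theorem must scale with the ground truth, as we show by an example. We also give short direct proofs of the local strong convexity used to interpret the theorem, and of the excess risk formulas for linear regression.
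\end{abstract}

\section{Introduction}

A model that will be fine-tuned can be trained in two ways. {\em Non-adaptive learning} (NAL) minimizes the average of the task losses. {\em Model-agnostic meta-learning} (MAML) \citep{finn} minimizes the average of the losses that remain after a gradient step on each task. The step removes more of the error on a sharply curved, or easy, task than on a flat, or hard, one. One therefore expects MAML to pay more attention to the hard tasks.

\citet{cms} made this precise. They computed the excess risks of both methods in linear regression, and then turned to two-layer networks. Their Theorem 1 considers two tasks with losses $f_1,f_2$ and inner step size $\alpha$. It states that a stationary point $W$ of the MAML objective near both ground truths obeys
\begin{equation}\label{eq:cms}
\|\nabla f_1(W)\|\le \frac{1-2\alpha\beta_2}{(1-\alpha L_1)^2}\,\|\nabla f_2(W)\|+O(\alpha^2),
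\end{equation}
where $\beta_i$ and $L_i$ are curvature parameters of task $i$. Most of the work behind their proof lies in showing that $f_i$ is locally strongly convex and smooth, for which they cite Lemmas D.3 and D.10 of \citet{zhong}.

In this work, we prove (\ref{eq:cms}) from first principles (Theorem \ref{thm:main}). Two observations suffice:
\renewcommand{\theenumi}{\Roman{enumi}}
\begin{enumerate}
\item {\em Exact factorization:} the MAML gradient of a task is its ordinary gradient multiplied by two matrices of the form $I-\alpha H$, where $H$ is a Hessian or an average of Hessians. No expansion in $\alpha$ is needed.
\item {\em Crude curvature bounds:} to first order, the factor in (\ref{eq:cms}) depends only on the difference $L_1-\beta_2$, which is of the order of the number of neurons $M$. So it is enough that the Hessian eigenvalues lie in $[-1,M+1]$, and this follows from the Cauchy--Schwarz inequality.
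\end{enumerate}

\textbf{Summary -- What is needed.} The gradient comparison requires neither convexity nor a Lipschitz Hessian. Convexity matters only for reading $\beta_i$ as a measure of hardness, and we prove it separately by a short orthogonality argument (Proposition \ref{prop:sc}).

\subsection{Related work}

The closest work is \citet{cms}, whose proof of (\ref{eq:cms}) is the only one we know. We start from the same stationarity equation as their Lemma 1, and like them we bound its matrix factors by extreme eigenvalues. Treating the inner step by the mean value theorem is standard in convergence analyses of MAML \citep{fallah,ji}. Closed forms of the MAML objective for linear regression also appear in \citet{gao} and \citet{bernacchia}. In that setting we only shorten the calculation.

A second line of work studies the landscape of two-layer networks with Gaussian inputs. \citet{zhong} bounded the Hessian at the ground truth from below by expanding a quadratic form for orthogonal neurons (Lemma D.4) and reducing to that case by comparing Gaussian densities (Lemma D.6). For ReLU, \citet{zhang} combined this with a Lipschitz bound on the Hessian to obtain local strong convexity, and twice continuous differentiability of the loss appears in \citet{safran}. We use the classical splitting of a least-squares Hessian into a Gauss--Newton term and a residual term. Our proof of Proposition \ref{prop:sc} keeps the density comparison and the nonlinearity constant of \citet{zhong}. It replaces their expansion by Pythagoras' theorem, in the spirit of Hermite arguments such as those of \citet{oymak}. Applying the bound at the current point, rather than at the ground truth, removes the need for a Hessian perturbation bound.

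\section{Problem Setup: One Step of Adaptation}

Each task $i$ is a distribution of pairs $(x,y)\in\R^d\times\R$, and the model $h_w$ has population loss $f_i(w)=\frac12\E(h_w(x)-y)^2$. Let $\hat f_i$ be the empirical average of the same loss over $m$ independent samples, and let $\E_i$ denote expectation over tasks.

\medskip
\noindent\textbf{NAL.} The population objective is $\E_i f_i(w)$.

\medskip
\noindent\textbf{MAML.} The population objective with step size $\alpha>0$ is
\[
F_m(w)\coloneqq\E_i\,\E\, f_i\big(w-\alpha\nabla\hat f_i(w)\big),
\qquad\text{and}\qquad
F_\infty(w)\coloneqq\E_i f_i\big(w-\alpha\nabla f_i(w)\big).
\]

We write $\|\cdot\|$ for the Euclidean norm. Matrix parameters are treated as vectors, so for them this is the Frobenius norm. The spectral norm is $\|\cdot\|_{\rm op}$, and $\|u\|_Q^2\coloneqq u^\top Qu$.

\section{Multi-Task Linear Regression}\label{sec:linear}

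We begin with the linear results that motivate the theorem. They are not used in its proof. Here $h_w(x)=\langle w,x\rangle$, and task $i$ draws $x\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i\succ0$ and sets $y=\langle w_i^*,x\rangle+z$, with independent noise $z\sim\mathcal N(0,\nu^2)$. Define
\[
Q_i^{(m)}\coloneqq\Sigma_i(I-\alpha\Sigma_i)^2+\tfrac{\alpha^2}{m}\big(\tr(\Sigma_i^2)\Sigma_i+\Sigma_i^3\big).
\]

\begin{proposition}\label{prop:lin}
For every $w$,
\[
F_m(w)=\mathcal E_m(w)+\tfrac{\nu^2}{2}\big(1+\tfrac{\alpha^2}{m}\E_i\tr(\Sigma_i^2)\big),
\qquad\text{where}\quad
\mathcal E_m(w)\coloneqq\tfrac12\E_i\|w-w_i^*\|^2_{Q_i^{(m)}}.
\]
\end{proposition}

As in the calculations of \citet{cms}, we discard the noise term, which does not depend on $w$, and call $\mathcal E_m$ the excess risk. Both objectives are quadratic. If MAML trains with $n_2$ inner samples, their minimizers are
\[
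w^*_{NAL}=\E_i[\Sigma_i]^{-1}\E_i[\Sigma_iw_i^*],\qquad
w^*_{MAML}=\E_i[Q_i^{(n_2)}]^{-1}\E_i[Q_i^{(n_2)}w_i^*].
\]
Substituting these into $\mathcal E_m$ gives Proposition 1 of that paper.

Now take $n_2=m$ and let hard and easy tasks be equally likely. Hard tasks have $\Sigma_i=\rho_HI$ and $w_i^*\sim\mathcal N(R\mathbf 1,r_HI)$. Easy tasks have $\Sigma_i=\rho_EI$ and $w_i^*\sim\mathcal N(0,r_EI)$, where $\rho_H<\rho_E$. Then $Q_i^{(m)}$ is $a_HI$ or $a_EI$, with $a_\bullet=\rho_\bullet(1-\alpha\rho_\bullet)^2+\frac{d+1}{m}\alpha^2\rho_\bullet^3$.

\begin{corollary}\label{cor:lin}
The excess risks of $w^*_{NAL}$ and $w^*_{MAML}$ are the values of
\begin{equation}\label{eq:lin}
\tfrac d4\Big[a_H\big(r_H+(1-t)^2R^2\big)+a_E\big(r_E+t^2R^2\big)\Big]
\end{equation}
at $t=\frac{\rho_H}{\rho_H+\rho_E}$ and $t=\frac{a_H}{a_H+a_E}$, respectively. Fix $R$, $r_E$ and $r_H>0$. If $\alpha=1/\rho_E$ and $\frac dm=o\big(\frac{\rho_H}{\rho_E}(1-\frac{\rho_H}{\rho_E})^2\big)$, then
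\[
\frac{\mathcal E_m(w^*_{NAL})}{\mathcal E_m(w^*_{MAML})}=1+\frac{\rho_E^2}{(\rho_H+\rho_E)^2}\,\frac{R^2}{r_H}+o(1).
\]
\end{corollary}

This contains Corollaries 1 and 2 of \citet{cms}, who abbreviate the last expression to $1+R^2/r_H$.

\section{Two-layer Neural Network}\label{sec:nn}

Let $\sigma$ be ReLU, Softplus, Sigmoid or tanh. For $W=[w^1,\dots,w^M]\in\R^{d\times M}$, put $h_W(x)=\sum_{k=1}^M\sigma(\langle w^k,x\rangle)$. There are two equally likely tasks, with ground truths $W_1^*,W_2^*$ of rank $M$ and losses
\[
f_i(W)=\tfrac12\E\big(h_W(x)-h_{W_i^*}(x)\big)^2,\qquad x\sim\mathcal N(0,I_d).
\]
Let $s_{i,1}\ge\dots\ge s_{i,M}$ be the singular values of $W_i^*$, and set $\kappa_i=s_{i,1}/s_{i,M}$ and $\lambda_i=\prod_k(s_{i,k}/s_{i,M})$. Both are at least $1$. \citet{cms} define
\[
\mathcal S_i=\Big\{W:\|W-W_i^*\|_{\rm op}\le\frac{c_1}{s_{i,1}^c\lambda_i\kappa_i^2M^2}\Big\},\qquad
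\beta_i=\frac{c_2}{\lambda_i\kappa_i^2},\qquad L_i=c_3Ms_{i,1}^{2c},
\]
where $c_1,c_2,c_3$ are unspecified positive constants and $c\ge0$ is the exponent in a bound $\sigma'(z)\le a|z|^c$. All four activations have $0\le\sigma'\le1$ and $\sigma'(0^+)>0$, so $c=0$. Finally, let
\[
\ell_i\coloneqq1\ \text{ for Softplus, Sigmoid and tanh},\qquad \ell_i\coloneqq s_{i,M}\ \text{ for ReLU}.
\]

\begin{theorem}\label{thm:main}
Let $c_1\le\frac14\min(\ell_1,\ell_2)$, $c_2\le1$, $c_3\ge5$ and $0<\alpha<1/L_1$. Then every stationary point $W\in\mathcal S_1\cap\mathcal S_2$ of $F_\infty$ satisfies
\[
\|\nabla f_1(W)\|\le\frac{1-2\alpha\beta_2}{(1-\alpha L_1)^2}\,\|\nabla f_2(W)\|.
\]
This remains true with $\mathcal S_i$ enlarged to the ball $\|W-W_i^*\|\le\ell_i/(4\sqrt M)$, and with arbitrary numbers $\beta_2\le1$ and $L_1\ge5M$.
\end{theorem}

The proof is in Appendix \ref{app:main}.

\begin{remark}\label{rem:statement}
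The original statement assumes $\beta_1<\beta_2$, $L_1<L_2$ and $\alpha\le1/L_2$. We keep only the consequence $\alpha<1/L_1$. This matters because $c=0$ gives $L_1=L_2$, so that, read literally, the original hypotheses are never met. The original also calls $c_1$ absolute. Ours is absolute for the three smooth activations. For ReLU it is an absolute multiple of the smallest singular value, a factor that also appears in the radius of \citet[Lemma 5.1]{zhang}. Appendix \ref{app:scale} shows that without such a factor Theorem \ref{thm:main} is false, even with an $O(\alpha^2)$ term.
\end{remark}

Theorem \ref{thm:main} does not use convexity, and the room in $c_3$ absorbs the error term. To read $\beta_i$ as hardness, however, one wants it to be a true lower bound on the curvature. For $t>0$, let $\eta(t)$ be the smaller of the squared distances in $L^2(\mathcal N(0,1))$ from $z\mapsto\sigma'(tz)$ and from $z\mapsto z\sigma'(tz)$ to the affine functions. Since $\sigma'$ is bounded and nonconstant, neither function is affine. Thus $0<\eta(t)\le1$, and $\eta$ is continuous by dominated convergence. Let $\eta_i>0$ be its minimum on $[s_{i,M}/2,s_{i,M}]$. For ReLU, $\eta_i=\frac14-\frac1{2\pi}$.

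\begin{proposition}\label{prop:sc}
Let $c_1\le\eta_i\min(\ell_i,s_{i,M})/24$ and $c_2\le\eta_i/4$, and put $\delta_i=c_1/(\lambda_i\kappa_i^2M^{3/2})$. Then $\mathcal S_i$ lies within distance $\delta_i$ of $W_i^*$, and
\[
\beta_iI\preceq\nabla^2f_i(W)\preceq(M+1)I\qquad\text{whenever }\|W-W_i^*\|\le2\delta_i.
\]
\end{proposition}

\textbf{Interpretation: when the hard task is favored.} Suppose Proposition \ref{prop:sc} applies to both tasks. Let $b_i>0$ and $K_i\le1/\alpha$ be any lower and upper curvature bounds for $f_i$ on these balls, including the best possible ones. At a stationary point in $\mathcal S_1\cap\mathcal S_2$, Lemma \ref{lem:factor} below gives
\[
(1-\alpha K_1)^2\|\nabla f_1(W)\|\le(1-2\alpha b_2+\alpha^2b_2^2)\,\|\nabla f_2(W)\|.
\]
So (\ref{eq:cms}) also holds with sharp curvature constants and an explicit error term. If $b_2>K_1$ and the gradients are nonzero, the hard task has the strictly smaller gradient, whereas the two norms are equal at every stationary point of NAL. This separation has to come from the actual curvatures, since the generic bounds satisfy $\beta_2\le L_2=L_1$.

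\section{Discussion}

The comparison of task gradients at a MAML solution rests on one exact factorization and one crude Hessian estimate. The condition numbers $\kappa_i$ and $\lambda_i$ play no part in it, and enter only when one asks for strong convexity. It would be useful to identify natural pairs of multi-neuron tasks whose curvatures are separated, since for such pairs Lemma \ref{lem:factor} gives a strict preference for the hard task.

\appendix

\section{Proofs for Section \ref{sec:linear}}

\subsection{Proof of Proposition \ref{prop:lin}}

Fix a task, drop its index, and let $u=w-w^*$. The error after adaptation is $u'=u-\frac\alpha m\sum_{j=1}^mx_j(\langle x_j,u\rangle-z_j)$. By the Gaussian moment identity $\E[\langle x,u\rangle^2xx^\top]=\|u\|_\Sigma^2\Sigma+2\Sigma uu^\top\Sigma$,
\[
\E u'=(I-\alpha\Sigma)u,\qquad
\operatorname{Cov}(u')=\tfrac{\alpha^2}{m}\big((\|u\|_\Sigma^2+\nu^2)\Sigma+\Sigma uu^\top\Sigma\big).
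\]
The expected loss after adaptation is $\frac12\big(\nu^2+\|\E u'\|_\Sigma^2+\tr(\Sigma\operatorname{Cov}(u'))\big)$. Substitute and average over tasks. \qed

\subsection{Proof of Corollary \ref{cor:lin}}

Each minimizer equals $tR\mathbf 1$ for the stated $t$. Its mean squared distance is $d(r_H+(1-t)^2R^2)$ from a hard optimum and $d(r_E+t^2R^2)$ from an easy one, which gives (\ref{eq:lin}). If $\alpha=1/\rho_E$, then $a_E=\frac{d+1}{m}\rho_E$ and $a_H\ge\rho_H(1-\rho_H/\rho_E)^2$, so $a_E/a_H\to0$. Hence (\ref{eq:lin}) equals $\frac d4a_H\big(r_H+(1-t)^2R^2+o(1)\big)$, and $t\to1$ for MAML. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

We start with a statement about arbitrary losses.

\begin{lemma}\label{lem:factor}
For $i=1,2$, let $f_i$ be $C^2$ near the closed ball $\mathcal B_i$ of radius $2\delta_i$ around $w_i^*$. Suppose that $\nabla f_i(w_i^*)=0$ and $b_iI\preceq\nabla^2f_i\preceq K_iI$ on $\mathcal B_i$, where $|b_i|\le K_i\le1/\alpha$. If $w$ is a stationary point of $F_\infty$ with $\|w-w_i^*\|\le\delta_i$ for both $i$, then
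\[
(1-\alpha K_1)^2\|\nabla f_1(w)\|\le(1-\alpha b_2)^2\|\nabla f_2(w)\|.
\]
\end{lemma}

\begin{proof}
Let $g_i=\nabla f_i(w)$ and $H_i=\nabla^2f_i(w)$. Since $\alpha\|g_i\|\le\alpha K_i\delta_i\le\delta_i$, the segment from $w$ to $w-\alpha g_i$ stays in $\mathcal B_i$. If $\bar H_i$ is the average of $\nabla^2f_i$ over it, then $\nabla f_i(w-\alpha g_i)=(I-\alpha\bar H_i)g_i$. By the chain rule, stationarity reads
\[
(I-\alpha H_1)(I-\alpha\bar H_1)g_1=-(I-\alpha H_2)(I-\alpha\bar H_2)g_2.
\]
Both factors for task $i$ are symmetric, with eigenvalues in $[1-\alpha K_i,\,1-\alpha b_i]\subset[0,\infty)$. Take norms.
\end{proof}

Next we estimate the Hessian. Fix a task and drop its index. For a point $W$ and a direction $V=[v^1,\dots,v^M]$, write
\[
e(x)=h_W(x)-h_{W^*}(x),\qquad J(x)=\sum_{k=1}^M\sigma'(\langle w^k,x\rangle)\langle v^k,x\rangle .
\]
Since $|\sigma'|\le1$, the Cauchy--Schwarz inequality gives
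\begin{equation}\label{eq:gn}
0\le\E J^2\le M\|V\|^2.
\end{equation}

\begin{lemma}\label{lem:hess}
If $\|W-W^*\|\le\ell/2$, then $f$ is $C^2$ near $W$ and
\[
\big|\nabla^2f(W)[V,V]-\E J^2\big|\le\frac{2\sqrt M}{\ell}\,\|W-W^*\|\,\|V\|^2.
\]
\end{lemma}

\begin{proof}
Let $C$ be a $d\times d$ matrix with $\|C\|_{\rm op}\le1$. As $\sigma$ is $1$-Lipschitz, the $L^2$ norm of $e(Cx)$ is at most $\sum_k\|w^k-(w^*)^k\|\le\sqrt M\|W-W^*\|$. Also $\E\langle v,Cx\rangle^4\le3\|v\|^4$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\E\big[|e(Cx)|\,\langle v,Cx\rangle^2\big]\le2\sqrt M\,\|W-W^*\|\,\|v\|^2.
\end{equation}
For a smooth activation with bounded first and second derivatives, differentiating under the expectation gives $\nabla f(W)[V]=\E[eJ]$ and
\begin{equation}\label{eq:hess}
\nabla^2f(W)[V,V]=\E J^2+\sum_{k=1}^M\E\big[\sigma''(\langle w^k,x\rangle)\,e(x)\langle v^k,x\rangle^2\big].
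\end{equation}
Softplus, Sigmoid and tanh have $|\sigma''|\le1$, so (\ref{eq:cs}) with $C=I$ proves the lemma for them.

For ReLU, first use the activation $\sigma_\epsilon(z)=\E\max(z+\epsilon\xi,0)$ in both networks, where $\xi\sim\mathcal N(0,1)$. Then $\sigma_\epsilon''$ is the density of $\mathcal N(0,\epsilon^2)$. Merging it with the density of $x$ turns the $k$-th term of the sum in (\ref{eq:hess}) into
\begin{equation}\label{eq:relu}
\frac{\E\big[e(C_kx)\langle v^k,C_kx\rangle^2\big]}{\sqrt{2\pi(\epsilon^2+\|w^k\|^2)}},
\qquad C_k=\Big(I-\frac{w^k(w^k)^\top}{\epsilon^2+\|w^k\|^2}\Big)^{1/2}.
\end{equation}
By dominated convergence, $\E e^2$, $\E[eJ]$, $\E J^2$ and (\ref{eq:relu}) are jointly continuous in $(W,\epsilon)$, including at $\epsilon=0$, as long as no column of $W$ vanishes. On that set the smoothed losses and their first two derivatives therefore converge locally uniformly. So the ReLU loss is $C^2$ there, and its Hessian is given by these formulas at $\epsilon=0$. Finally, $\|w^k\|\ge s_M-\ell/2=\ell/2$, so the denominator in (\ref{eq:relu}) is at least $\ell$. Apply (\ref{eq:cs}) with $C=C_k$.
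\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $\delta_i=\ell_i/(4\sqrt M)$. Every $W\in\mathcal S_i$ has $\|W-W_i^*\|\le\sqrt M\,c_1/M^2\le\delta_i$. By (\ref{eq:gn}) and Lemma \ref{lem:hess}, $-I\preceq\nabla^2f_i\preceq(M+1)I$ within distance $2\delta_i$ of the minimizer $W_i^*$. Since $\alpha(M+4)\le\alpha L_1<1$, Lemma \ref{lem:factor} applies and gives
\[
\|\nabla f_1(W)\|\le\Big(\frac{1+\alpha}{1-\alpha(M+1)}\Big)^2\|\nabla f_2(W)\|.
\]
The fraction is at least $1$, so subtracting $3\alpha$ from its numerator and denominator can only increase it. Its square is therefore at most
\[
\Big(\frac{1-2\alpha}{1-\alpha(M+4)}\Big)^2\le\frac{1-2\alpha}{(1-\alpha L_1)^2}\le\frac{1-2\alpha\beta_2}{(1-\alpha L_1)^2}.\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:sc}}\label{app:sc}

We improve the lower bound in (\ref{eq:gn}). The idea is that, in suitable coordinates, only the $k$-th neuron makes $J$ nonlinear in the $k$-th variable.

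\begin{lemma}\label{lem:gn}
If $W$ has singular values $t_1\ge\dots\ge t_M$ and $0<t\le t_M$, then
\[
\E J^2\ge\eta(t)\,\frac{t^2}{t_1^2}\Big(\prod_{k=1}^M\frac t{t_k}\Big)\|V\|^2.
\]
\end{lemma}

\begin{proof}
Let $A=[\,tW(W^\top W)^{-1},\ N\,]\in\R^{d\times d}$, where the columns of $N$ are an orthonormal basis of $\ker W^\top$. Then $\langle w^k,Ax\rangle=tx_k$. The singular values of $A$ are the numbers $t/t_k$ and $d-M$ ones. Since $\|Ax\|\le\|x\|$, the Gaussian density at $Ax$ is at least that at $x$, and a change of variables gives
\[
\E J(x)^2\ge|\det A|\;\E J(Ax)^2,\qquad
J(Ax)=\sum_k\sigma'(tx_k)\langle u^k,x\rangle,\qquad u^k\coloneqq A^\top v^k.
\]
Let $p(z)$ and $q(z)$ be what remains of $\sigma'(tz)$ and $z\sigma'(tz)$ after subtracting their projections onto the affine functions. Then
\[
J(Ax)=P(x)+\sum_{k=1}^MT_k(x),\qquad T_k(x)=u^k_k\,q(x_k)+p(x_k)\sum_{j\ne k}u_j^kx_j,
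\]
where $P$ is affine in each variable separately. Integrating over $x_k$ shows that $T_k$ is orthogonal to every square-integrable function that is affine in $x_k$. These include $P$ and all $T_j$ with $j\ne k$. The two parts of $T_k$ are also orthogonal, because each $x_j$ is centered. By Pythagoras' theorem,
\[
\E J(Ax)^2\ge\sum_k\E T_k^2\ge\eta(t)\sum_k\|u^k\|^2\ge\eta(t)\frac{t^2}{t_1^2}\|V\|^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sc}]
The inclusion follows from $\|\cdot\|\le\sqrt M\|\cdot\|_{\rm op}$, and the upper bound from (\ref{eq:gn}) and Lemma \ref{lem:hess}. For the lower bound, take $\|V\|=1$, $\theta=1/(12M)$ and $t=(1-\theta)s_{i,M}$. Since $2\delta_i\le\theta s_{i,M}$, the singular values of $W$ satisfy $t\le t_k\le(1+\theta)s_{i,k}$. As $(\frac{1-\theta}{1+\theta})^{M+2}\ge(1-2\theta)^{3M}\ge\frac12$, Lemma \ref{lem:gn} gives $\E J^2\ge\eta_i/(2\lambda_i\kappa_i^2)$. The error in Lemma \ref{lem:hess} is at most $4\sqrt M\delta_i/\ell_i\le\eta_i/(4\lambda_i\kappa_i^2)$. The difference is at least $\beta_i$.
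\end{proof}

\section{Additional Details: Dependence on Scale}\label{app:scale}

The following examples explain the conditions on $c_1$. They are not used in the proofs above.

\medskip
\noindent\textbf{Proposition \ref{prop:sc}.} Let $M\ge2$ and keep $c_1$ fixed. Shrinking $W_i^*$ by a scalar leaves the radius of $\mathcal S_i$ unchanged. Eventually $\mathcal S_i$ contains $W_i^*$ with two columns exchanged, which is a second minimizer. So no absolute $c_1$ gives strong convexity, for any of the activations.

\medskip
\noindent\textbf{Theorem \ref{thm:main} for ReLU.} Fix any positive $c_1,c_2,c_3$, and let $M=1$ and $d=2$. If $\psi$ is the angle between $w$ and $-w_i^*$, the arc-cosine formula of \citet{cho} gives
\[
f_i(w)=\tfrac14\|w\|^2+\tfrac14\|w_i^*\|^2-\tfrac1{2\pi}\|w\|\|w_i^*\|(\sin\psi-\psi\cos\psi).
\]
For small $\epsilon>0$, put $\psi_1=2\epsilon$, $\psi_2=\epsilon$, $k_i=1/\psi_i-\cot\psi_i$ and $t=k_1+k_2\sim\epsilon$. Take $w_i^*=\frac{2\pi}{\psi_i}(-\cot\psi_i,(-1)^i)$. Both losses are smooth near $w_0=(t,0)$. Differentiating in polar coordinates, their gradients and Hessians at $w_0$ are
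\[
g_i=\big(\tfrac t2-k_i,\ (-1)^{i+1}\big),\qquad H_i=\operatorname{diag}\big(\tfrac12,\ \tfrac12-\tfrac2{\psi_it}\big).
\]
Thus $g_1=-g_2$, the matrix $H_1+H_2$ is invertible, and $\Delta\coloneqq g_1^\top(H_1-H_2)g_1/\|g_1\|^2\sim\epsilon^{-2}$. Fix $\epsilon$ with $\Delta>c_3$.

By the implicit function theorem, $F_\infty$ has a stationary point $w_\alpha=w_0+O(\alpha)$ for small $\alpha$. There the MAML gradients of the two tasks are $(I-2\alpha H_i)\nabla f_i(w_\alpha)+O(\alpha^2)$, and they have equal norms. Hence
\[
\|\nabla f_1(w_\alpha)\|/\|\nabla f_2(w_\alpha)\|=1+2\alpha\Delta+O(\alpha^2),
\]
while (\ref{eq:cms}) allows at most $1+2\alpha c_3+O(\alpha^2)$. Multiplying $w_1^*$, $w_2^*$ and $w_\alpha$ by a common positive number preserves stationarity and this ratio. A small enough multiplier, independent of $\alpha$, places $w_\alpha$ in $\mathcal S_1\cap\mathcal S_2$.

\end{document}
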